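# Depth-Efficient Approximation of Full Attention by k-Maximum Inner Product Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Maximum Inner Product (k-MIP) attention scales graph transformers to large graphs by letting each of $N$ queries read only its $k$ best keys. De Schouwer, Sáez de Ocáriz Borde and Dong showed that k-MIP transformers of constant width approximate every full-attention transformer in $L^p$. However, the depth of their construction is exponential in $N$. We determine the depth that their architecture class needs. For a fixed target and error $\epsilon$ per entry, it is $\Theta(\min\{N,\epsilon^{-2}\}/k)$ in the worst case, up to an additive polylogarithmic term. The upper bound uses one head of dimension one and one hidden neuron per block, with no positional encodings and no extra embedding coordinates. The lower bound holds for arbitrary MLP width and unlimited precision. We then show that raising the head dimension from one to two reduces the depth to $\mathrm{polylog}(N/\epsilon)$, even for $k=1$. Finally, for targets of bounded depth, we give a simulation whose depth is polynomial in the size of the target, in $1/\epsilon$, and in $\log N$.

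## 1 Introduction

Full attention connects every pair of nodes in a graph, at a cost that is prohibitive for large inputs. k-MIP attention keeps only the $k$ highest scores of each query. De Schouwer et al. (2026) used it to train graph transformers on more than 500,000 nodes, and supported it with an approximation theorem. For every full-attention transformer $T_{\rm full}$, compact $U\subseteq\mathbb R^{N\times d}$, $p\in[1,\infty)$ and $\epsilon>0$, some k-MIP transformer is within $\epsilon$ of $T_{\rm full}$ in $L^p(U)$. Its blocks have two heads of dimension one and four hidden neurons.

As those authors point out, the theorem places no bound on depth. Its proof follows Yun et al. (2020a) and memorizes the target on a grid in $\mathbb R^{N\times d}$, which takes a number of blocks exponential in $N$. It therefore leaves open whether sparse attention can replace full attention at a reasonable cost.

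Our contributions, for embedding dimension $d\ge2$, are as follows.

- We prove the approximation theorem in a smaller class and with explicit depth. On the unit cube, a target with $L$ blocks needs at most $2LN/k+\mathrm{polylog}(N/\epsilon)$ blocks. If $\epsilon$ is the error per entry, the factor $N$ improves to $\min\{N,O(\epsilon^{-2})\}$.
- We prove a matching lower bound for heads of dimension one. It already holds for a single block that computes an average.
- We show that one head of dimension two brings the depth down to $\mathrm{polylog}(N/\epsilon)$.
- We give a further simulation whose cost is polynomial in the dimensions and weight magnitudes of the target.

## 2 Related work

### 2.1 Expressive power of sparse attention

Earlier results fall into three groups.

(1) **Universal approximation.** Density theorems are known for full attention (Yun et al., 2020a), prescribed sparse patterns (Yun et al., 2020b; Cheng et al., 2025), and k-MIP attention (De Schouwer et al., 2026). The rates of de Feo (2026) concern transformers with positional encodings and fixed masks.

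(2) **Parallel simulation.** Building on Sanford et al. (2024), Liu et al. (2025) simulate low-rank attention by approximate nearest neighbour attention, with a constant factor in depth. Their model has polynomial width, positional identifiers and arbitrary tokenwise maps, and a query may average any number of matching keys.

(3) **Lower bounds.** Amsel et al. (2024) separate low-rank from full-rank heads in one layer. Ding (2026) proves a top-$k$ switching lemma and deduces an average-case depth bound for Andreev's function. For fixed $k$, that bound is of order $\log N/\log\log N$. Our bound for one-dimensional heads is linear in $N$ and uses a different argument. For larger heads we use Ding's method.

### 2.2 Techniques

We use several existing ideas. Storing stacks in real coordinates appears in Siegelmann and Sontag (1995), and residual blocks with one neuron were studied by Lin and Jegelka (2018). Expanding the exponential kernel into moments underlies the algorithms of Greengard and Strain (1991) and Alman and Song (2023). Superincreasing sequences are familiar from Merkle and Hellman (1978), and addressing by points on a parabola from Barceló et al. (2024). Mussmann et al. (2017) combine Gumbel noise with inner product search; see Haris (2024) and Zharkov et al. (2026) for sampling by search in attention. Our lower bound is a form of the rectangle method (Kushilevitz and Nisan, 1997).

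## 3 Method

### 3.1 k-MIP transformers

Throughout, $N\ge2$, $1\le k\le N$, and $\log$ has base two. A head of dimension $m$ assigns the scores $s_{ij}=(z_iW_Q)\cdot(z_jW_K)/\sqrt m$ to tokens $z_1,\dots,z_N\in\mathbb R^d$. It retains the set $J_i$ of the $k$ best indices for query $i$ and returns

$$
\frac{\sum_{j\in J_i}e^{s_{ij}}z_j}{\sum_{j\in J_i}e^{s_{ij}}}\,W_VW_O,
\qquad W_Q,W_K,W_V\in\mathbb R^{d\times m},\quad W_O\in\mathbb R^{m\times d}.
$$

Full attention has $J_i=\{1,\dots,N\}$. In that case we call the fraction the *softmax average*.

**Definition 1 (Transformer classes).** A block adds the outputs of $h$ heads of dimension $m$ to its input. It then applies a residual two-layer ReLU MLP with $r$ hidden neurons to each token. The classes $\mathcal T^{h,m,r}_{\text{k-MIP}}$ and $\mathcal T^{h,m,r}_{\rm full}$ consist of all compositions of such blocks. The *depth* is the number of blocks, which is at least one.

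These are the classes of De Schouwer et al. (2026). Our upper bounds hold however ties are broken. Our lower bounds assume a *priority rule*: exactly $k$ keys are kept, and equal scores are ranked by a fixed Borel total order on pairs (token state, index). Examples are the smallest-index rule and the permutation-equivariant rule that compares states lexicographically. Some such assumption is necessary, since keeping all tied keys would allow dense averaging.

### 3.2 Simulating the target block by block

Each token rounds its input and packs it into one integer, which also serves as its identifier. With a second coordinate as working space, the MLPs can run any Boolean circuit on this integer. A full-attention block is determined to high accuracy by a few moments of the tokens. It therefore suffices to compute one global sum per target block.

With a one-dimensional head, we sum $k$ tokens at a time. The keys are chosen so that subtracting the sum of the selected keys reveals to each token whether it was selected. With a two-dimensional head, different queries can reach different addresses, and we sum along the binary tree of identifiers.

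## 4 Expressive power

### 4.1 Efficient approximation of full-attention transformers

We allow the tokens to be strongly dependent. Let $I$ be a compact interval of positive length, and write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

**Definition 2 (Diffuse distribution).** A probability measure $\mu$ on $I^{N\times d}$ is *$\kappa$-diffuse* if every two distinct rows have joint density at most $\kappa$ relative to the uniform distribution on $I^{2d}$.

The uniform distribution is $1$-diffuse.

**Theorem 1 (Depth-efficient k-MIP approximation).** Let $d\ge2$, let $T_{\rm full}\in\mathcal T^{h,m,r}_{\rm full}$ have depth $L$, and let $p\in[1,\infty)$. There is a constant $C=C(T_{\rm full},I,p)$ with the following property. For all $N$, $k$, $\epsilon\in(0,\frac12)$ and every $\kappa$-diffuse $\mu$, the guarantee

$$
\Big(\mathbb E_{X\sim\mu}\|T(X)-T_{\rm full}(X)\|_{\max}^p\Big)^{1/p}\le\epsilon \tag{1}
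$$

is attained by

- **(a)** some $T\in\mathcal T^{1,1,1}_{\text{k-MIP}}$ of depth at most $\frac{2L}{k}\min\{N,C\epsilon^{-2}\}+C\log^C(N\kappa/\epsilon)$;
- **(b)** some $T\in\mathcal T^{1,2,1}_{\text{k-MIP}}$ of depth at most $C\log^C(N\kappa/\epsilon)$.

The proof is in Appendices A and B. In the norm of the original theorem, the result reads as follows.

**Corollary 1.** In the same setting, let $U\subseteq I^{N\times d}$ be compact and put $V=\max\{1,|I|\}^{Nd}$. The guarantee

$$
\Big(\int_U\|T(X)-T_{\rm full}(X)\|_p^p\,dX\Big)^{1/p}<\epsilon \tag{2}
$$

is attained in $\mathcal T^{1,1,1}_{\text{k-MIP}}\subseteq\mathcal T^{2,1,4}_{\text{k-MIP}}$ at depth $2LN/k+C\log^C(NV/\epsilon)$, and in $\mathcal T^{1,2,1}_{\text{k-MIP}}$ at depth $C\log^C(NV/\epsilon)$.

*Proof.* Apply Theorem 1 to the uniform distribution with error $\epsilon/(2NdV)$. ∎

The factor $V$ appears because the integral is not normalized. It equals one on the unit cube. For every fixed $I$, the depth is polynomial in $N$ and $\log(1/\epsilon)$.

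The constant in Theorem 1 grows quickly with the dimension and weights of the target. A larger head avoids this.

**Theorem 2 (Polynomial dependence on the target).** In the setting of Theorem 1, suppose $m<d$. Let $S\ge2$ bound $d,h,m,r$ and the absolute values of all parameters of $T_{\rm full}$, and let $I\subseteq[-S,S]$. Then (1) is attained by some $T\in\mathcal T^{1,m+1,1}_{\text{k-MIP}}$ of depth at most

$$
\epsilon^{-2}\big(S\log(N\kappa/\epsilon)\big)^{C},
$$

where $C$ depends only on $L$ and $p$.

The proof is in Appendix C.

### 4.2 Lower bounds on depth

Let $T_{\rm mean}\in\mathcal T^{1,1,1}_{\rm full}$ be the single block with zero scores and zero MLP that replaces $X_{i1}$ by $X_{i1}+\frac1N\sum_jX_{j1}$. We measure error by

$$
\mathcal E_\mu(T)=\mathbb E_{X\sim\mu}\,\frac1N\sum_{i=1}^N|T(X)_{i1}-T_{\rm mean}(X)_{i1}|,
$$

which is at most the error in (1). Both results below allow any embedding dimension. They also allow arbitrary position-dependent Borel maps on each token before, between and after the attention layers.

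**Theorem 3 (Lower bound for one-dimensional heads).** For every $1\le n\le N$ there is a $2$-diffuse distribution $\mu_n$ on $[0,1]^{N\times d}$, with $\mu_N$ uniform, such that the following holds. If a k-MIP transformer $T$ has $h$ heads of dimension one and $\mathcal E_{\mu_n}(T)<1/(128\sqrt n)$, then its depth exceeds $n/(30000\,hk)$.

For larger heads, the method of Ding (2026) rules out constant depth.

**Proposition 1.** Let $\mu$ be uniform on $[0,1]^{N\times d}$. If a k-MIP transformer $T$ has $h$ heads of any dimension and $\mathcal E_\mu(T)<1/(128\sqrt N)$, then its depth is $\Omega(\log N/\log(2hk\log N))$.

The proofs are in Appendices D and E.

**Tightness of Theorem 1(a).** For $\epsilon\le1/256$, take $n=\min\{N,\lfloor(256\epsilon)^{-2}\rfloor\}$ in Theorem 3. Then (1) requires depth $\Omega(\min\{N,\epsilon^{-2}\}/k)$ in $\mathcal T^{2,1,4}_{\text{k-MIP}}$. The leading term of Theorem 1(a) thus has the optimal order in $N$, $k$ and $\epsilon$ simultaneously.

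**The role of the head dimension.** On the unit cube with target $T_{\rm mean}$, Jensen's inequality shows that the left side of (2) is at least $N^{1/p}\mathcal E_\mu(T)$. For $p\le2$ and fixed $\epsilon\le1/128$, we obtain the following depths.

| Class | Depth for (2) | Source |
|---|---|---|
| $\mathcal T^{2,1,4}_{\text{k-MIP}}$ | construction exponential in $N$ | De Schouwer et al. (2026) |
| $\mathcal T^{2,1,4}_{\text{k-MIP}}$ or $\mathcal T^{1,1,1}_{\text{k-MIP}}$ | $\Theta(N/k)$ for $k\le N/\log^CN$ | Corollary 1, Theorem 3 |
| $\mathcal T^{1,2,1}_{\text{k-MIP}}$ | $(\log N)^{\Theta(1)}$ for fixed $k$ | Corollary 1, Proposition 1 |

## 5 Conclusion

k-MIP transformers of constant width approximate full attention at far smaller depth than the original construction suggests. With one-dimensional heads, the product of depth and $k$ must be of order $\min\{N,\epsilon^{-2}\}$, and this suffices up to polylogarithmically many further blocks. With two-dimensional heads, polylogarithmic depth suffices for every $k$.

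**Limitations.** Like the original construction, ours use exact real arithmetic and large weights, and they say nothing about training. We have not determined the best polylogarithmic exponents. The upper bounds need two coordinates, so for $d=1$ one must append a zero column.

## References

- J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- N. Amsel, G. Yehudai and J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
- P. Barceló, A. Kozachinskiy, A. W. Lin and V. Podolskii. Logical languages accepted by transformer encoders with hard attention. ICLR, 2024.
- C. Bueno and A. Hylton. On the representation power of set pooling networks. NeurIPS, 2021.
- J. Cheng, T. Lin, Z. Shen and Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. arXiv:2506.23551, 2025.
- F. de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.
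- J. De Schouwer, H. Sáez de Ocáriz Borde and X. Dong. k-Maximum inner product attention for graph transformers and the expressive power of GraphGPS. arXiv:2604.03815, 2026.
- Y. Ding. Average-case lower bounds for sparse-attention LLMs. arXiv:2611.39147, 2026.
- G. Even, O. Goldreich, M. Luby, N. Nisan and B. Veličković. Efficient approximation of product distributions. Random Structures & Algorithms, 1998.
- L. Greengard and J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.
- T. Haris. kNN attention demystified. arXiv:2411.04013, 2024.
- E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- H. Lin and S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. NeurIPS, 2018.
- J. Liu, H. Yu, C. Sanford, A. Andoni and D. Hsu. Fast attention mechanisms: a tale of parallelism. arXiv:2509.09001, 2025.
- R. Merkle and M. Hellman. Hiding information and signatures in trapdoor knapsacks. IEEE Trans. Inf. Theory, 1978.
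- S. Mussmann, D. Levy and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. arXiv:1707.03372, 2017.
- C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
- H. Siegelmann and E. Sontag. On the computational power of neural nets. J. Comput. Syst. Sci., 1995.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? ICLR, 2020a.
- C. Yun, Y.-W. Chang, S. Bhojanapalli, A. S. Rawat, S. Reddi and S. Kumar. $O(n)$ connections are expressive enough. NeurIPS, 2020b.
- S. Zharkov, K. Singal, A. Padaki and A. Andoni. Attention via black-box vector search. arXiv:2610.10135, 2026.

## A Computation inside a token

A *local block* has zero attention output and one hidden neuron. It acts on each token as $z\mapsto z+\mathrm{ReLU}(z\cdot u+c)\,v+v'$. On a bounded set of states, $O(1)$ local blocks can perform either of two instructions.

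- Replace one coordinate by an affine function of the state. A large bias keeps the neuron in its linear range.
- Add to one coordinate a continuous piecewise linear function, with $O(1)$ breakpoints, of another coordinate.

We write $[t\ge\theta]$ for a ramp that is $1$ for $t\ge\theta$ and $0$ for $t\le\theta-\eta$. The width $\eta>0$ is chosen so that the relevant values of $t$ avoid the gap. The first two coordinates are called $x$ and $y$. A token *holds the $B$-bit word* $w\in\{0,\dots,2^B-1\}$ if its state is $(w,0,\dots,0)$.

**Lemma 1.** Local blocks can perform the following operations exactly.

1. *Rounding.* Let $\eta>0$. Replace a coordinate in $[0,2^b)$ by its integer part, provided its fractional part is at most $1-\eta$ and the other coordinates lie in a given bounded set. This takes $O(b)$ blocks and leaves the other coordinates unchanged.
2. *Circuits.* Replace a $B$-bit word by its image under a Boolean circuit of size $s$, in $\mathrm{poly}(B,s)$ blocks.
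3. *Writing.* Given a $B$-bit word with fields $u_1,\dots,u_d$, produce the state $(u_1,\dots,u_d)$, or the state $(u_1,2^{u_2},u_3,\dots,u_d)$, in $\mathrm{poly}(B,d)$ blocks.

*Proof.* (1) By symmetry, assume that the coordinate is $x$. Rescale so that $x\in[0,1)$ and $y\in[0,1]$. Repeat $b$ times:

$$
y\leftarrow\tfrac13\big(y+2[x\ge\tfrac12]\big),\qquad x\leftarrow2x-[y\ge\tfrac23].
$$

The first instruction puts $y$ in $[0,\frac13]$ or $[\frac23,1]$ according to the leading binary digit of $x$. The second deletes that digit. By hypothesis, $x$ always avoids $(\frac12-\eta2^{-b},\frac12)$ when it is tested, so the ramps are exact. Now set $x\leftarrow0$ and repeat $b$ times:

$$
x\leftarrow\tfrac12\big(x+[y\ge\tfrac23]\big),\qquad y\leftarrow3y-2[x\ge\tfrac12].
$$

Here $x$ is a multiple of $2^{-b}$, so the ramps are again exact. This restores $y$ and returns the first $b$ digits to $x$. Undo the rescaling.

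(2) Pad the word to $B'=O(B+s)$ bits, with one position per wire. Suppose $g$ is affine on each of at most eight intervals partitioning the words. Then $y\leftarrow y+g(x)$, $x\leftarrow y$, $y\leftarrow0$ applies $g$ in $O(1)$ blocks. The cyclic shift of the bits is such a map, and so is any operation on the top three bits. Shifts and swaps of the top two bits realize any permutation of positions in $O(B'^3)$ steps. We can therefore evaluate each gate, clear the auxiliary bits and arrange the output.

(3) Use (2) to place $u_1$ at the bottom of the word and the other fields above it, each with its digits reversed. We move the top field to an empty coordinate, say $y$, and then repeat for the other fields. At step $j=0,1,\dots$, the next digit is $\beta_j=[x\ge2^{B-1-j}]$. Perform

$$
y\leftarrow y+2^j\beta_j,\qquad x\leftarrow x-2^{B-1-j}[y\ge2^j].
$$

For the exponential version, start from $y=1$ and put $c_j=2^{2^j}$. Before step $j$ we have $1\le y<c_j$. The instructions

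$$
y\leftarrow y+c_j\beta_j,\qquad y\leftarrow y+(c_j-1)\,\mathrm{ReLU}(y-c_j),\qquad y\leftarrow y-c_j\beta_j
$$

multiply $y$ by $c_j^{\beta_j}$. The middle one is itself a local block. Now $\beta_j=[y\ge c_j]$, so the digit can be deleted from $x$ as before. ∎

## B Proof of Theorem 1

### B.1 Preliminary lemmas

In Lemmas 2 and 4, token $i$ holds a $B$-bit word $w_i$. Two of its fields are an identifier $\mathrm{id}_i$ and a nonnegative integer *payload* $v_i$. The identifiers are distinct, so $N\le2^B$.

**Lemma 2 (Summation with head dimension one).** Let $1\le M\le N$. A transformer in $\mathcal T^{1,1,1}_{\text{k-MIP}}$ of depth $2\lfloor M/k\rfloor+\mathrm{poly}(B)$ appends to every word the same number, which is a sum of a subset of the payloads. If at most $M$ payloads are nonzero, this number is $\sum_iv_i$.

*Proof.* Give token $i$ the label $\ell_i=\mathrm{id}_i+2^B\mathbf 1_{v_i=0}$. For $nk\le N$, we construct a *sweep* of depth $2n+\mathrm{poly}(B)$. It tells every token the total payload of the $nk$ tokens with smallest labels, and whether it is one of them.

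This suffices. Run a sweep with $n=\lfloor M/k\rfloor$, treat the counted payloads as zero, run a sweep with $n=1$, and add the results. Nonzero payloads have the smallest labels. If there are at most $M$ of them, the first sweep leaves fewer than $k$.

**Construction.** Put

$$
u_i=2^{2B}v_i+w_i,\qquad G=2^{4B},\qquad Y=2^{2^{B+1}},\qquad\Gamma=2(N+1)Y.
$$

By Lemma 1, prepare $(x_i,y_i)=(u_i,2^{\ell_i})$. All heads in the sweep use the scores $-\lambda y_iy_j$ with $\lambda>0$. While all $y_i$ are positive, every query selects the $k$ tokens with smallest $y$. Round $t=1,\dots,n$ consists of two blocks.

- The first adds $\gamma_t=k/(G+(n-t)k)$ times the attention average of $x$ to each $x_i$.
- The second subtracts $k$ times the attention average of $y$ from each $y_i$. Its MLP then applies $y\leftarrow y+\Gamma\,\mathrm{ReLU}(1-y)$.

We first analyse the ideal run in which each selected token has weight exactly $1/k$.

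**Each round selects $k$ new tokens.** We claim that after $t$ rounds, the $tk$ tokens with smallest labels have $y\ge\Gamma-2tY\ge2Y$. Call these tokens *retired*. We also claim that the others, in order of label, have integer $y$-values $1\le a_1<a_2<\dots\le Y$ with $a_{j+1}\ge2a_j$.

This holds for $t=0$. Given the claim, the next round selects $a_1,\dots,a_k$. Since $a_j\le a_{j+1}-a_j$, their sum $s$ satisfies

$$
a_k\le s\le2a_k-a_1<2Y.
$$

After the subtraction, each selected token has $y\le0$, so the MLP sends it to at least $\Gamma$. For $j>k$ we have $a_j-s\ge1$ and $a_{j+1}-s\ge2(a_j-s)$. Previously retired tokens lose less than $2Y$. The MLP fixes both of these groups, which proves the claim.

**The payloads accumulate.** After round $t$ we have $x_i=u_i+\alpha_t$ with $\alpha_t$ independent of $i$, and $\alpha_0=0$. Let $\sigma_t$ be the sum of the $u_j$ selected in round $t$. Then $\alpha_t=\alpha_{t-1}+\gamma_t(\alpha_{t-1}+\sigma_t/k)$, that is,

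$$
(G+(n-t)k)\,\alpha_t=(G+(n-t+1)k)\,\alpha_{t-1}+\sigma_t.
$$

Hence $Gx_i=Gu_i+\sigma$ at the end, where $\sigma=\sum_t\sigma_t<G$. Set $x\leftarrow2Gx+[y\ge2Y]$ and $y\leftarrow0$. The resulting integer has $O(B)$ bits and encodes $w_i$, $\sigma$ and the retirement flag. Since $\sum_jw_j<2^{2B}$, the retired payloads sum to $\lfloor\sigma/2^{2B}\rfloor$.

**Actual attention weights.** In the ideal run, at every head, all $y$-values are at least $1$, and the selected ones are separated from the rest by at least $1$. By induction over the blocks, the actual run makes the same selections for small $\lambda$ and converges to the ideal run as $\lambda\to0$. There are finitely many initial configurations. So one $\lambda>0$ makes the final error in $x$ less than $\frac14$ for all of them. Add $\frac12$, round and decode by Lemma 1. ∎

**Lemma 3 (Lookup).** Let $m\le d$. Suppose each $B$-bit word $w_i$ has fields specifying a role, *sender* or *receiver*, and a vector $a_i\in\mathbb Z^m$. A transformer in $\mathcal T^{1,m,1}_{\text{k-MIP}}$ of depth $\mathrm{poly}(B,d)$ appends to each $w_i$ the word of some token $j(i)$. If $i$ is a receiver and $a_i\cdot a_j\ge1$ for some sender $j$, then $j(i)$ is a sender that maximizes $a_i\cdot a_j$ among senders.

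*Proof.* Put $W=2^B$ and let $G$ be the least power of two with $G\ge16mW^2$. By Lemma 1 and a translation, write in the first $m$ coordinates

$$
z_i=\begin{cases}G^2a_i+(w_i+1)e_1&\text{for a sender,}\\ Ga_i+(w_i+1)e_1&\text{for a receiver.}\end{cases}
$$

The first coordinate modulo $G$ is nonzero and determines $w_i$. Let $i$ be a receiver. Expanding the products gives

$$
|z_i\cdot z_j-G^3a_i\cdot a_j|\le3G^2W^2\quad(j\text{ a sender}),\qquad |z_i\cdot z_j|\le4mG^2W^2\quad(j\text{ a receiver}).
$$

Both bounds are at most $G^3/4$. Under the hypothesis of the lemma, each maximizing sender therefore scores strictly more than every token that is not a maximizing sender.

There are finitely many possible states, all nonzero. Choose $A\in\mathbb R^{m\times m}$ so close to the identity that these strict inequalities persist for $z_iAz_j^\top$. By avoiding finitely many hyperplanes, we can also ensure $zA(z'-z'')^\top\ne0$ for all possible states $z$ and $z'\ne z''$. Now every query, of either role, has a unique best state $z_{j(i)}$.

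Use the scores $\lambda z_iAz_j^\top$ and the first coordinate as value. As $\lambda\to\infty$, the attention average tends to $x_{j(i)}$, for every $k$ and every tie rule. Let $H=8G^2W$, which exceeds twice the absolute value of any possible first coordinate. Add $1/H$ times the average to $x_i$, multiply by $H$, and erase the other coordinates. For large $\lambda$, the result is always within $\frac14$ of the integer $Hx_i+x_{j(i)}$, which determines both words. Translate, round and decode. ∎

**Lemma 4 (Summation with head dimension two).** A transformer in $\mathcal T^{1,2,1}_{\text{k-MIP}}$ of depth $\mathrm{poly}(B,d)$ appends $\sum_iv_i$ to every word.

*Proof.* Regard identifiers as $B$-bit strings. For $\ell=B,B-1,\dots,0$, we maintain in each token the total payload of all tokens sharing its first $\ell$ bits. For $\ell=B$, this is its own payload.

To pass from $\ell$ to $\ell-1$, let the address $a\ge1$ of a token be one plus the integer formed by its first $\ell-1$ bits. Apply Lemma 3 twice. The senders are first the tokens whose $\ell$-th bit is $0$, and then those whose $\ell$-th bit is $1$. Senders use the vector $(a,a^2)$ and receivers use $(2a,-1)$. Since

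$$
(2a,-1)\cdot(t,t^2)=a^2-(a-t)^2,
$$

a receiver obtains the word of a sender with its own address whenever one exists. It can check this from the word received. After both lookups, it adds that sender's partial sum, or zero if there was none. All words have $O(B)$ bits. ∎

### B.2 Reduction of Theorem 1 to Lemmas 2 and 4

Softmax averages are convex combinations. Hence some integer $\rho\ge1$, independent of $N$, bounds all entries of the input and of every block output of $T_{\rm full}$ on $I^{N\times d}$.

**Step 1: input and output.** Rescale $I$ to $[0,2^b]$. Call an input *good* if every rescaled entry is below $2^b$ with fractional part at most $1-2^{-b}$, and the rows have distinct integer parts. Diffuseness gives

$$
\mu(\text{not good})\le\kappa(Nd+N^2)2^{-b}. \tag{3}
$$

On a good input, Lemma 1 rounds all coordinates. Affine instructions then pack them into a $db$-bit identifier. From here on, each word contains this identifier and a fixed-point approximation $\hat z_i\in[-\rho,\rho]^d$ of the current state of the target.

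At the end, we write out $\hat z_i$ and clip each coordinate by

$$
x\leftarrow x-\mathrm{ReLU}(x-\rho),\qquad x\leftarrow x+\mathrm{ReLU}(-\rho-x).
$$

Clipping works on all real inputs, so the error is at most $2\rho$ even on inputs that are not good.

**Step 2: error propagation.** To simulate block $\ell$, we estimate all its softmax averages of the rows $\hat z_j$. Let $\Delta_\ell$ be the largest entrywise error of these estimates. A circuit evaluates the rest of the block to accuracy $2^{-b}$ and clips to $[-\rho,\rho]^d$.

Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Thus each target block is Lipschitz in $\|\cdot\|_{\max}$ on $[-\rho,\rho]^{N\times d}$, with a constant independent of $N$. For some $\Lambda\ge1$ independent of $N$, the error $E_\ell$ after $\ell$ blocks therefore satisfies

$$
E_0\le\Lambda2^{-b},\qquad E_\ell\le\Lambda(E_{\ell-1}+\Delta_\ell+2^{-b}).
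$$

Put $\tau=\epsilon/(6L\Lambda^{L+1})$. Choose $b=O_p(\log(Nd\kappa\rho/\tau))$ so that $2^{-b}\le\tau$ and the right side of (3) is at most $(\epsilon/(4\rho))^p$.

The estimates may use finitely many random bits, shared by all tokens. It suffices to show that for every good input,

$$
(\mathbb E\,\Delta_\ell^p)^{1/p}\le\tau\qquad(1\le\ell\le L), \tag{4}
$$

where the expectation is over these bits. Indeed, Minkowski's inequality then gives $(\mathbb E\,E_L^p)^{1/p}\le\epsilon/2$. Averaging also over $\mu$, the $p$-th moment of the error is at most $2(\epsilon/2)^p\le\epsilon^p$. Some fixed choice of the bits therefore satisfies (1), and we build it into the circuits.

**Step 3: softmax averages from moments.** In the rest of this appendix, constants may depend on $T_{\rm full}$, $I$ and $p$. Put $\xi_j=\hat z_j/\rho\in[-1,1]^d$. For a multi-index $\alpha$, let $\nu_\alpha=\frac1N\sum_j\xi_j^\alpha$.

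For any head and query, the scores have the form $c\cdot\xi_j$. Here $c$ is a linear function of the query's row, and $\|c\|_1\le K$ for a constant $K$. Coordinate $a$ of the softmax average is

$$
\rho\,\frac{\sum_\alpha c^\alpha\nu_{\alpha+e_a}/\alpha!}{\sum_\alpha c^\alpha\nu_\alpha/\alpha!}. \tag{5}
$$

The denominator is at least $e^{-K}$, and the fraction has absolute value at most one. Restricting either series to $|\alpha|\le q$ changes it by at most $\sum_{n>q}K^n/n!\le2^{-q}e^{2K}$. This is at most $2^{-b}$ for some $q=O(b)$.

Suppose all tokens know estimates $\hat\nu_\alpha\in[-1,1]$ for $|\alpha|\le q+1$. Substitute them into the truncated form of (5), raising the denominator to $e^{-K}$ if it is smaller. There are at most $(q+2)^d$ terms, so fixed-point arithmetic does this to accuracy $2^{-b}$ with a circuit of size $\mathrm{poly}(b)$. Simultaneously for all heads and queries,

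$$
\Delta_\ell\le C2^{-b}+C\sum_{|\alpha|\le q}\frac{K^{|\alpha|}}{\alpha!}\Big(|\hat\nu_\alpha-\nu_\alpha|+\sum_{a=1}^d|\hat\nu_{\alpha+e_a}-\nu_{\alpha+e_a}|\Big). \tag{6}
$$

The coefficients $K^{|\alpha|}/\alpha!$ sum to at most $e^{Kd}$, independently of $q$.

**Step 4: summing all tokens.** Token $j$ rounds each $\xi_j^\alpha+1$ to a multiple $g_{j\alpha}\in[0,2]$ of $2^{-b}$. Its payload is the concatenation of the integers $2^bg_{j\alpha}$, in fields of $b+2+\lceil\log N\rceil$ bits. No carry crosses a field when payloads are added.

One global sum thus gives every moment to accuracy $O(2^{-b})$. By (6), condition (4) holds after increasing $b$ by a constant. Lemma 4 now proves part (b). Lemma 2 with $M=N$ gives depth $2LN/k+\mathrm{poly}(b)$ in part (a).

**Step 5: summing a sample.** Let $4\le M<N$, and choose $\pi=2^{-s}$ with $M/4<\pi N\le M/2$. Note that $2^s\le N\le2^{db}$. Fix an even integer $t\ge p$.

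For each target block, draw a fresh uniformly random polynomial of degree less than $t$ over $\mathbb F_{2^{db}}$. Let $\chi_j$ indicate that its value at $\mathrm{id}_j$ begins with $s$ zero bits. These indicators have circuits of size $\mathrm{poly}(b)$. Conditionally on the earlier polynomials, they are $t$-wise independent with mean $\pi$, and the $g_{j\alpha}$ are fixed.

Multiply payload $j$ by $\chi_j$ and apply Lemma 2 with parameter $M$. To obtain $\hat\nu_\alpha$, divide the resulting sum of the $g_{j\alpha}$ by $\pi N$, subtract one, and clip to $[-1,1]$.

The $t$-th moment of a sum is the same under $t$-wise and full independence. For any $g_j\in[0,2]$, Rosenthal's inequality therefore gives

$$
\mathbb E\Big|\sum_j(\chi_j-\pi)g_j\Big|^t\le C\big((\pi N)^{t/2}+\pi N\big)\le C'M^{t/2}.
$$

Taking $g_j=1$ and using Markov's inequality, more than $M$ tokens are sampled with probability $O(M^{-t/2})$. In that event each estimate is wrong by at most $2$. Otherwise Lemma 2 returns the full sample sum. Hence

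$$
(\mathbb E|\hat\nu_\alpha-\nu_\alpha|^t)^{1/t}\le C(M^{-1/2}+2^{-b}).
$$

By (6) and Minkowski's inequality, $\Delta_\ell$ obeys the same bound with a larger constant. So (4) holds for some $M=O(\epsilon^{-2})$, after increasing $b$ by a constant. The depth is $2LM/k+\mathrm{poly}(b)$. If this $M$ is at least $N$, use Step 4 instead. This proves part (a). ∎

## C Proof of Theorem 2

We use the following result of Even et al. (1998). Let $\omega_1,\dots,\omega_N$ be $t$-wise independent and uniform on a finite set. Then the probability of any product set differs from its probability under full independence by $2^{-\Omega(t)}$, with an absolute implied constant.

Keep Steps 1 and 2 of Appendix B.2. Their constants satisfy $\rho,\Lambda\le S^{O_L(1)}$, and their circuits have size $\mathrm{poly}(S,b)$. It remains to establish (4). Fix a head, condition on the current rows, and let $P_i$ be the softmax distribution of query $i$. Put $\theta=\tau/(60\rho)$.

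**One sample for every query.** Let $\gamma(u)=-\ln(-\ln u)$. Using a random polynomial over a binary field, hash the identifiers to $t$-wise independent uniform strings $\omega_j\in\{0,1\}^{b'}$. The tokens compute fixed-point vectors $\mathbf q_i,\mathbf k_j\in\mathbb R^m$ and numbers $g_j=g(\omega_j)$ such that

- $|\mathbf q_i\cdot\mathbf k_j-s_{ij}|\le\theta$;
- $|g_j-\gamma(u)|\le\theta$ for every $u\in[\theta/N,1-\theta/N]$ whose binary expansion begins with $\omega_j$.

As $\gamma$ is $O(N/\theta)$-Lipschitz on this interval, $b'=O(\log(N/\theta))$ suffices.

Add a common constant to the $g_j$ so that all numbers $\mathbf q_i\cdot\mathbf k_j+g_j$ are positive. Also add a small multiple of $\mathrm{id}_j$, of total size below $\theta$ and below the resolution of these numbers. They are now distinct for each $i$. Let $j^*(i)$ be the maximizer.

We find $j^*(i)$ with $2db$ applications of Lemma 3. For each identifier bit and each of its two values, the tokens with that value send and the others receive. Senders use $(\mathbf k_j,g_j)$ and receivers use $(\mathbf q_i,1)$, scaled to integers. Each token keeps the best candidate it has seen, including itself. If $j^*(i)\ne i$, the two identifiers differ in some bit, so $i$ receives the word of $j^*(i)$.

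**Distribution of the sample.** First suppose the $\omega_j$ are the leading bits of independent uniform $U_j\in[0,1]$. The variables $e^{-s_{ij}-\gamma(U_j)}$ are then independent exponentials with rates $e^{s_{ij}}$. So the probability that $s_{ij}+\gamma(U_j)$ exceeds all its competitors by at least $\delta\ge0$ is

$$
\frac{e^{-\delta}P_i(j)}{1-P_i(j)+e^{-\delta}P_i(j)}\ge e^{-\delta}P_i(j).
$$

Thus the exact maximizer has law $P_i$, and it wins by at least $7\theta$ with probability at least $1-7\theta$. With probability at least $1-2\theta$, all $U_j$ lie in $[\theta/N,1-\theta/N]$. In that case all computed scores are accurate to $3\theta$, apart from the common constant. The law of $j^*(i)$ is therefore within $9\theta$ of $P_i$ in total variation.

Each of the $N2^{b'}$ events $\{j^*(i)=j,\ \omega_j=\omega\}$ is a product set. By the result of Even et al., some $t=O(\log(N/\theta))$ gives total variation at most $10\theta$ under $t$-wise independence.

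**Averaging.** Repeat with $n$ independent hashes and average the rows $\hat z_{j^*(i)}$. The bias is at most $20\rho\theta=\tau/3$. By Hoeffding's inequality and a union bound, the largest deviation over all heads, queries and coordinates has $L^p$ norm $O_p(\rho\sqrt{\log(Ndh)/n})$. This is at most $\tau/3$ for some $n=O_p(\rho^2\tau^{-2}\log(Ndh))$. Computing the average to accuracy $\tau/3$ gives (4).

In total we use $2dbnhL$ lookups. Each of them, with its accompanying circuits, has depth $\mathrm{poly}(S,b)$. Since $b=O_{L,p}(\log(NS\kappa/\epsilon))$, the claimed bound follows. ∎

## D Proof of Theorem 3

**The distribution.** Form groups $1,\dots,n$ of $s=\lfloor N/n\rfloor$ tokens each, and put the remaining tokens in group $0$. Each group $g\ge1$ draws an independent fair bit $\beta_g$. Its tokens have first entries $(\beta_g+U_j)/2$, where the $U_j$ are independent and uniform on $[0,1]$. All other entries are independent and uniform.

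This distribution $\mu_n$ is $2$-diffuse, and it is uniform when $n=N$. Let $V_g\in[0,1]$ be the mean first entry of group $g\ge1$. Then $\operatorname{Var}V_g\ge1/16$, and $V_g$ enters the global mean with coefficient $s/N\ge1/(2n)$.

Suppose the depth $D$ satisfies $3hkD\le n/10^4$. In particular, $n\ge30000$. We show that $\mathcal E_{\mu_n}(T)\ge1/(128\sqrt n)$.

**Few groups are read.** In a head of dimension one, the ranking of the keys depends only on whether the query is positive, negative or zero. Each head therefore has three *lists* of $k$ tokens, and every query reads one of them. Let $A(X)\subseteq\{1,\dots,n\}$ be the set of groups that meet a list of some head in some block. Then $|A(X)|\le n/10^4$. The number $Q$ of sets of at most this size satisfies

$$
Q\le(10^4e)^{n/10^4}\le e^{n/500}.
$$

**The other groups remain independent.** Fix such a set $A$, and fix the data $z$ of the groups in $A\cup\{0\}$. We claim that the event $A(X)=A$ is either empty or a product $\prod_gS_g$ of conditions on the remaining groups. Moreover, on this event the output at each token depends only on $z$ and on that token's input.

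If $A\cup\{0\}$ contains fewer than $k$ tokens, the event is empty. Otherwise, define a *reference run* in which all lists are formed from the tokens in $A\cup\{0\}$ only. The outside tokens read these lists but cannot enter them. The lists depend only on $z$, and the states of an outside token depend only on $z$ and its own input. Let $S_g$ be the condition that no token of group $g$ ever outranks a member of a list, in the ranking that defines that list.

Suppose the true and reference runs agree at the input of a block. The true lists of this block lie in $A\cup\{0\}$ exactly when no outside token outranks a member of a reference list. In that case the lists coincide, and the runs agree after the block. By induction, $A(X)\subseteq A$ exactly when all conditions $S_g$ hold, and then the two runs are identical. Whether every group of $A$ meets a list is then determined by $z$. This proves the claim.

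**Most groups retain their variance.** Let $\pi(A,z)$ be the probability of $A(X)=A$ given $z$. The realized pair $(A,z)$ has $\pi(A,z)<1/(2Q)$ with probability

$$
\sum_A\mathbb E_z\big[\pi(A,z)\,\mathbf 1_{\pi(A,z)<1/(2Q)}\big]\le\tfrac12.
$$

Consider a pair with $\pi(A,z)=\prod_g\Pr(S_g)\ge1/(2Q)$. At most $32\ln(2Q)\le n/4$ of the factors are below $31/32$. For any other factor, put $a=\mathbb E[V_g\mid S_g]$. Then

$$
\operatorname{Var}(V_g\mid S_g)\ge\mathbb E[(V_g-a)^2\mathbf 1_{S_g}]\ge\tfrac1{16}-\tfrac1{32}=\tfrac1{32}.
$$

Fix a token $i$. Condition on this pair and also on the data of the group containing $i$. Both $X_{i1}$ and $T(X)_{i1}$ are now constant. The sum $Z$ of the remaining $V_g$ has independent terms in $[0,1]$, and at least $n/2$ of them have variance at least $1/32$. So its variance is $\sigma^2\ge n/64\ge1$, and

$$
\mathbb E(Z-\mathbb EZ)^4\le3\sigma^4+\sigma^2\le4\sigma^4.
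$$

Hölder's inequality gives $\mathbb E|Z-\mathbb EZ|\ge\sigma/2$. Therefore, for every constant $c$,

$$
\mathbb E|Z-c|\ge\tfrac12\,\mathbb E|Z-\mathbb EZ|\ge\sqrt n/32.
$$

The conditional error at token $i$ is thus at least $\frac1{2n}\cdot\frac{\sqrt n}{32}$. The pairs considered have total probability at least $\frac12$. Hence every token has expected error at least $1/(128\sqrt n)$. ∎

## E Proof of Proposition 1

An *$\eta$-random restriction* independently leaves each Boolean variable free with probability $\eta$, and otherwise fixes it uniformly. We use the top-$k$ switching lemma of Ding (2026). For any ordered list of conjunctions of width at most $W$, the first $k$ satisfied conjunctions are identified, after an $\eta$-random restriction, by a decision tree of depth less than $t$, except with probability at most $2^k(16\eta W/(1-\eta))^t$. The iteration over blocks below also follows Ding.

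Write $X_{j1}=(\beta_j+U_j)/2$ with independent fair bits $\beta_j$, and let $Z=\sum_j\beta_j$. By averaging, fix a token $i$, all $U_j$ and all other columns so that the expected error at $i$ is at most $1/(128\sqrt N)$. The output at $i$ and the bit $\beta_i$ then determine an estimate $\hat Z$ with $\mathbb E|\hat Z-Z|\le\sqrt N/64$.

Let $f\in\{\pm1\}$ be the sign of $2\hat Z-N$. Its total influence $\operatorname{Inf}(f)$ is the expected number of bits whose flip changes $f$. We have

$$
\operatorname{Inf}(f)\ge\mathbb E[f\cdot(2Z-N)]\ge\mathbb E|2Z-N|-4\,\mathbb E|\hat Z-Z|\ge\sqrt{N/3}-\sqrt N/16\ge\sqrt N/2.
$$

We may assume that the depth $D$ is at most $N$. Put $t=k+\lceil\log(hN^3)\rceil$, $w=ht$ and $\eta=1/(128w)$. Suppose every token state is computed by a decision tree of depth at most $w$, as is true initially.

For a given head and query, pair the leaves of the query's tree with those of each key's tree. This gives conjunctions of width at most $2w$, exactly one of which holds for each key. Order them by score and priority. The first $k$ satisfied conjunctions determine the query's state and the head's output. After an $\eta$-random restriction, they are identified in depth less than $t$, except with probability $2^{k-t}\le1/(hN^3)$. If this succeeds for all heads and queries, all new states again have trees of depth at most $w$.

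Iterating, an $\eta^D$-random restriction leaves $f$ with a tree of depth at most $w+1$, except with probability $1/N$. The expected total influence after this restriction is $\eta^D\operatorname{Inf}(f)$, so $\eta^D\sqrt N/2\le w+2$. Thus $(128w)^{D+1}\ge\sqrt N$, which gives the bound. ∎

## F Discussion of Theorem 1

### F.1 Key guarantees

**Internal representations.** On good inputs, the words after stage $\ell$ contain approximations of the target's hidden states after block $\ell$. The original theorem concerns only the final output.

**Worst-case accuracy on fixed-point inputs.** Step 4 of Appendix B.2 is deterministic and has error at most $\epsilon$ on every good input. Consider inputs with distinct rows whose entries are left endpoints of the $2^{b_0}$ equal subintervals of $I$. All of them are good once $b\ge b_0$. Both bounds therefore hold uniformly over these inputs, with the minimum in (a) replaced by $N$ and $\log(N\kappa/\epsilon)$ replaced by $b_0+\log(N/\epsilon)$.

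### F.2 Scope and limitations

**No uniform approximation on the whole cube.** Let $N>2k$ and break ties lexicographically. Consider two inputs whose rows are all $0$ or $e_1$, with $k$ and $N-k$ copies of $e_1$ respectively. Each state occurs at least $k$ times, so every query selects $k$ copies of a single state. By induction over the blocks, the zero rows receive the same output on both inputs. Their outputs under $T_{\rm mean}$ differ by $1-2k/N$. Every k-MIP transformer thus has worst-case error at least $\frac12-k/N$, whatever its size. Bueno and Hylton (2021) found the corresponding obstruction for max pooling.
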